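# Multivariate Jackson-type inequality for ReLU$^k$ networks with a fixed hidden layer: the critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform approximation on $[0,1]^d$, $d\ge2$, by shallow networks with activation $t_+^k$, $k\ge1$, whose hidden layer is fixed before the target is known. The outer weights are unrestricted. For $d\le 2k+1$, one random layer of $n$ neurons gives a Jackson-type inequality for all continuous targets at the scale $n^{-1/d}$, up to a power of $\log n$. For $d\ge 2k+2$, every fixed layer loses a power of $n$. Thus, for ReLU, training the hidden layer improves the worst-case exponent on Lipschitz functions exactly when $d\ge4$. In every dimension the scale $n^{-1/(d+\kappa)}$ with $\kappa=1/(2k+2)$ is attainable up to logarithms, and this $\kappa$ is optimal in the limit $d\to\infty$.

*Keywords:* Neural networks; Jackson-type inequality; Fixed hidden layer; Random features; Kakeya sets

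## 1. Introduction

A feed-forward network with one hidden layer computes a function
$$c_0+\sum_{i=1}^n c_i\,\sigma(a_i\cdot x+b_i),\qquad x\in\mathbf R^d. \tag{1.1}$$
The density problem for (1.1) is well understood [1,2]. The complexity problem asks how large $n$ must be for a given accuracy, and its classical answer is a Jackson-type inequality. Chen [3] proved one for bounded sigmoidal $\sigma$ and $d=1$, with inner weights and thresholds independent of the target. Lin, Rong and Xu [4] kept this independence for $d\ge2$ and reached the scale $n^{-1/d}$, but they inserted a discontinuous layer that orders the cube. Their work raises the question of when the standard network (1.1) reaches this scale without training its hidden layer.

We consider $\sigma_k(t)=t_+^k$. With a trained hidden layer, the uniform rate for Lipschitz functions is $n^{-1/d}$ in every dimension, and it is optimal up to logarithms [5–7]. In $L^2$, a fixed layer does equally well, by Petrushev [8] and Liu, Mao and Xu [9]. He and Tian [10] obtained $L^p$ rates for random neurons and a target chosen before the draw. Lower bounds in terms of the geometry of a prescribed layer are studied in [11]. For smooth activations, prescribed layers can attain the optimal rate [12,13]. To my knowledge, the question has remained open for $\sigma_k$ in the uniform norm.

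We show that a fixed layer attains the exponent $1/d$ if and only if $d\le2k+1$. The negative part covers all layers, including those with nearly coincident neurons and arbitrarily large outer weights.

The proofs use several known ideas: Córdoba's estimate for intersecting slabs [14], Fefferman's use of Kakeya sets with random signs [15], Perron trees [16], Maurey's empirical method as used in compressed sensing [17], $\varepsilon$-nets [18], and local reproducing formulas [19].

Section 2 constructs two hidden layers. Section 3 states the results and proves the upper estimates. Section 4 proves the lower estimates, and Section 5 concludes.

## 2. Construction of neural networks

Throughout, $d\ge2$, $k\ge1$ and $\mathbf I^d=[0,1]^d$. Distances between functions are uniform on $\mathbf I^d$, and $\omega(f,h)$ is the modulus of continuity. Following [20], a locally bounded $\sigma$ is *sigmoidal of order $k$* if $t^{-k}\sigma(t)$ tends to $1$ at $+\infty$ and to $0$ at $-\infty$. ReLU, softplus and GELU have order one.

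A *hidden layer* is a list of affine functions $\ell_1,\dots,\ell_n$. Put
$$V=\operatorname{span}\{1,\sigma(\ell_1),\dots,\sigma(\ell_n)\},\qquad e(V)=\sup\{\operatorname{dist}(f,V): f\text{ is $1$-Lipschitz}\}.$$
By smoothing, $e(V)\le h$ implies $\operatorname{dist}(f,V)\le C\omega(f,h)$ for all continuous $f$.

If $\sigma$ is sigmoidal of order $k$, then $\lambda^{-k}\sigma(\lambda\ell)\to\sigma_k(\ell)$ uniformly on the cube. The Lipschitz class is compact modulo constants, so one large $\lambda$ transfers an upper bound for $e(V)$ from $\sigma_k$ to $\sigma$, up to a factor $2$. All proofs therefore use $\sigma=\sigma_k$.

After a similarity, regard $\mathbf I^d$ as a subset of the unit ball $\mathbf B$. Give $Z=S^{d-1}\times[-1,1]$ its uniform probability measure, and put $\ell_z(x)=\theta\cdot x-t$ for $z=(\theta,t)$. Let $h$ be a small dyadic number. Both of the following layers also contain $\binom{d+k}{k}$ neurons spanning the polynomials of degree at most $k$.

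- The **random layer** consists of $\ell_{z_1},\dots,\ell_{z_n}$, with $z_i$ independent and uniform in $Z$.
- The **grid layer** uses $m\le Ch^{1-d}$ directions $\theta_i$ whose equal-weight average integrates polynomials of degree $20/h$ exactly on $S^{d-1}$. They exist by [21]. With $\delta=h^{1+1/(2k+2)}$ and independent uniform $\tau_i\in[0,\delta)$, the thresholds for $\theta_i$ are the points of $\delta\mathbf Z\cup(\tau_i+\delta\mathbf Z)$ in $[-1,1]$.

By duality, it suffices to bound $\int f\,d\mu$ for signed measures $\mu$ on the cube that have norm one and annihilate $V$. For such $\mu$, the function
$$\Phi(z)=\int\sigma_k(\ell_z)\,d\mu$$
vanishes at the points of the layer and for $|t|\ge1$. Its Fourier transform in $t$ is
$$\hat\Phi(\theta,s)=k!\,(-is)^{-k-1}\hat\mu(s\theta). \tag{2.1}$$

We write $A\lessapprox B$ for $A\le \log^C(1/h)\,B$, with $C$ depending only on $d,k$. A set is *described by $S$ numbers* if it is given by one of the explicit formulas below, with $S$ parameters that are multiples of $h^C$ of modulus at most $h^{-C}$. There are at most $h^{-C'S}$ such sets.

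**Lemma 1.** *Let $z_i$ be independent random points and $\nu(A)=\sum_i\mathbb P(z_i\in A)$. With probability at least $1-h^{d+2}$, for all $S\ge1$, every set $A$ that is described by $S$ numbers and contains no $z_i$ satisfies $\nu(A)\lessapprox S$.*

*Proof.* A fixed set is missed with probability at most $e^{-\nu(A)}$. Sum over the sets and over $S$. ∎

## 3. Main results

**Theorem 1.** *Let $2\le d\le2k+1$ and let $\sigma$ be sigmoidal of order $k$. For all large $n$ there is a hidden layer of $n$ neurons such that*
$$\operatorname{dist}(f,V)\le C\,\omega\big(f,\;n^{-1/d}\log^Cn\big)\qquad\text{for all }f\in C(\mathbf I^d),$$
*where $C=C(d,k)$. For $\sigma=\sigma_k$, the random layer has this property with probability at least $1-1/n$.*

**Theorem 2.** *Let $d\ge2k+2$ and $\sigma=\sigma_k$. There are $\kappa,c>0$, depending only on $d,k$, such that every hidden layer of $n$ neurons satisfies*
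$$e(V)\ge c\,n^{-1/(d+\kappa)}. \tag{3.1}$$

**Theorem 3.** (i) *For all $d\ge2$, all $\sigma$ sigmoidal of order $k$ and all large $n$, there is a hidden layer of $n$ neurons such that*
$$\operatorname{dist}(f,V)\le C\,\omega\big(f,\;n^{-1/(d+\frac1{2k+2})}\log^Cn\big)\qquad\text{for all }f\in C(\mathbf I^d).$$

(ii) *For $\sigma=\sigma_k$, inequality (3.1) holds, with $c=c(d,k,\kappa)>0$, whenever*
$$0<\kappa<\max_{1\le j<d}\ \frac{jd/(j+1)-(2k+1)j}{(2k+2)d+4k+2}.$$
*This maximum is $\frac1{2k+2}-O(d^{-1/2})$ as $d\to\infty$.*

### 3.1. Proof of Theorem 1

Let $h^{-d}\log^{C_0}(1/h)\le n\le h^{-d-1}$ with $C_0$ large. We show that $e(V)\le Ch$ on the event of Lemma 1. Put $\gamma=(d+2k+1)/2$.

**Step 1. Decomposition into scales.** Fix a radial $\varphi\in C_c^\infty(\mathbf B)$ with $\hat\varphi(\xi)=1+O(|\xi|^{d+k+1})$, and let $\varphi_r=r^{-d}\varphi(\cdot/r)$. For dyadic $r\le1/2$, put
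$$\Delta_r=\varphi_r-\varphi_{2r},\qquad \mu_r=(\varphi_r+\varphi_{2r})*\mu.$$
Put also $\Delta_1=\varphi$ and $\mu_1=\varphi*\mu$. Each $\mu_r$ is supported in $2\mathbf B$ and has $\|\mu_r\|_1\le C$. Telescoping gives
$$\int f\,d\mu=\sum_r\int(\Delta_r*f)\,\mu_r. \tag{3.2}$$

For $r\le1/2$, formula (2.1) and Fourier inversion in polar coordinates give
$$\Delta_r*\sigma_k(\ell_z)=r^k\psi(\ell_z/r),\qquad \mu_r=r^{-d-k-1}\int_Z\Phi(z)\,\tilde\psi(\ell_z/r)\,dz. \tag{3.3}$$
Here $\psi$ is smooth, is supported in $[-2,2]$, and has $\hat\psi(s)=O(|s|^d)$. The Fourier transform of $\tilde\psi$ is $s^{k+1}|s|^{d-1}$ times a Schwartz function, so $|\tilde\psi(t)|\le C(1+|t|)^{-d-1}$. For $r=1$, (3.3) holds with other smooth profiles, and the estimates below are trivial.

For $\chi\in\{\psi,\tilde\psi\}$ and $U\subset S^{d-1}$, Plancherel's theorem in $t$ gives
$$\int_{U\times[-1,1]}\Big|\int g\,\chi(\ell_z/r)\,dx\Big|^2dz\le Cr^{d+1}\int_{\xi/|\xi|\in\pm U}\frac{|\hat g(\xi)|^2}{(1+r|\xi|)^2}\,d\xi. \tag{3.4}$$

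**Step 2. A weight adapted to $\Phi$.** Call $\Theta\ge0$ on $Z$ *$L$-admissible* if $\Theta\le Lh^{1-d}$ and
$$\Theta(D):=\int_D\Theta\le L\varrho$$
for every ball $D$ of radius $\varrho\ge h$. For smaller balls this follows from the first condition, up to a constant.

For each dyadic $\varrho\in[h,1]$, cover $Z$ by $C\varrho^{-d}$ balls $D$ of radius $\varrho_D=\varrho$. For a probability vector $p$ on all these balls and $X>0$, put
$$w_p=1+\sum_Dp_D\varrho_D^{-1}1_D,\qquad u=|\Phi|/X,\qquad w=w_p+h^{(d-1)/2}u.$$
Choose $X$ so that $\min_p\int u^2/w=1$, which is possible by continuity, and fix a minimizing $p$. Then $q=u^2/w$ is a probability density.

The function $\Theta_0=u^2/w^2$ is $C$-admissible. Indeed, $\Theta_0\le h^{1-d}$, and differentiating in $p$ gives $\varrho_D^{-1}\Theta_0(D)\le\int\Theta_0w=1$. Also
$$w\le w^*:=2w_p+4h^{d-1}q,\qquad \int\Theta w^*\le CL\quad\text{for every $L$-admissible }\Theta. \tag{3.5}$$

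We claim that
$$X\le h^\gamma. \tag{3.6}$$

To see that this suffices, let $r\ge h$, let $|g|\le1$ be supported in $2\mathbf B$, and put $G(z)=r^{-d-k-1}\int g\,\tilde\psi(\ell_z/r)$. Then $r^{2\gamma}G^2\le Cr^{1-d}$.

For a ball $D$ of radius $\varrho>r$, split $g$ at distance $C\varrho$ from the hyperplane at the center of $D$. Apply (3.4) to the near part and the decay of $\tilde\psi$ to the far part. This gives $r^{2\gamma}\int_DG^2\le C\varrho$. So $r^{2\gamma}G^2$ is $C$-admissible, and
$$\Big|\int g\mu_r\Big|=\Big|\int\Phi G\Big|\le X\Big(\int G^2w\Big)^{1/2}\le CXr^{-\gamma}.$$
Thus (3.6) implies $\|\mu_r\|_1\le C\min\{1,(h/r)^\gamma\}$. For $1$-Lipschitz $f$ with $f(0)=0$, we have $|\Delta_r*f|\le Cr$ on $2\mathbf B$. Since $\gamma>1$, (3.2) gives $|\int f\,d\mu|\le Ch$.

**Step 3. Cutting off a thin slab preserves admissibility.**

**Lemma 2.** *Let $\Theta$ be $C$-admissible and $\phi=\min\{1,(r/h)^d\}$. Suppose that $E\subset2\mathbf B$ meets every slab of width $r$ in measure $\lessapprox\phi r$. Put*
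$$\mathcal K(z,z')=r^{-d-1}\int_E\psi(\ell_z/r)\,\tilde\psi(\ell_{z'}/r)\,dx.$$
*Then $|\mathcal K|\lessapprox h^{-d}$ and $\int\mathcal K^2dz'\lessapprox h^{-d}$. Moreover, $z'\mapsto h^d\int\Theta(z)\mathcal K(z,z')^2dz$ is $L$-admissible with $L\lessapprox1$.*

*Proof.* The bound on $|\mathcal K|$ is immediate. By (3.4), both $\int\mathcal K^2dz'$ and $\int\mathcal K^2dz$ are $\lessapprox\phi r^{-d}\le h^{-d}$. The latter bound gives the pointwise condition of admissibility.

Let $D$ have center $z_0=(\theta_0,t_0)$ and radius $\varrho\ge r$, and put $b=\min|z\pm z_0|$. We show that
$$\int_D\mathcal K(z,z')^2dz'\lessapprox\phi r^{-d}\frac{\varrho}{\varrho+b}. \tag{3.7}$$
We may assume $b\ge C\varrho$ with $C$ large. Put $g=1_E\,\psi(\ell_z/r)$, so that $\|g\|_2^2\lessapprox\phi r$.

Suppose first that the lines $\mathbf R\theta$ and $\mathbf R\theta_0$ make an angle less than $cb$, with $c$ small. Then $|\ell_{z'}|\ge b/8$ on the support of $g$ for all $z'\in D$. The decay of $\tilde\psi$ gives (3.7).

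Otherwise, write $\xi=s\theta+\zeta$ with $\zeta\perp\theta$. Since $g$ is supported in a slab of width $4r$ normal to $\theta$,
$$\int\sup_s|\hat g(s\theta+\zeta)|^2d\zeta\le Cr\|g\|_2^2.$$
On the double cone of directions of $D$, the angle $\beta$ between $\xi$ and $\theta$ lies in two intervals of length $C\varrho$, on which $\sin\beta\ge c'b$. For fixed $\zeta$ we have $|ds|=|\xi|\,d\beta/\sin\beta$. Hence the integral of $(1+r|\xi|)^{-2}ds$ over this cone is at most $C\varrho/(rb)$. Now (3.4) g, applied to this $g$, yields (3.7).

Since $\int\Theta(z)(\varrho+b)^{-1}dz\lessapprox1$, (3.7) gives the ball condition for $\varrho\ge\max\{r,h\}$. If $h\le\varrho<r$, enlarge $D$ to radius $r$ and use $r^{1-d}\le h^{-d}\varrho$. ∎

**Step 4. Proof of (3.6).** Suppose that $X>h^\gamma$. We construct a large set that has a short description and misses the layer.

We have $\int u\,\Theta_0^{1/2}=1$, and both factors are at most $h^{-C}$. By dyadic pigeonholing there are $a,\vartheta\ge h^C$ and a set $\Lambda$ such that
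$$a<u\le2a\ \text{ and }\ \vartheta<\Theta_0\le2\vartheta\ \text{ on }\Lambda,\qquad 1\lessapprox a\,\vartheta^{1/2}|\Lambda|.$$
Put $\Theta=\vartheta1_\Lambda$, which is $C$-admissible, and put $s=h^{-d}|\Lambda|$ and $v_0=h^{-d}/(\vartheta|\Lambda|)$. Then
$$v_0/a^2\lessapprox s,\qquad h^{-d-1}/v_0=\vartheta|\Lambda|/h\le s. \tag{3.8}$$

*Regions of high overlap.* Let $r_0$ be a large power of $h$. For dyadic $r\ge h$, put $E_r=2\mathbf B$. For $r_0\le r<h$, put $H_r=(h/r)^d$. We choose $E_r\subset 2\mathbf B$ so that, for $x\in2\mathbf B$,
$$\Theta\{z:|\ell_z(x)|\le2r\}>rH_r\ \Longrightarrow\ x\in E_r\ \Longrightarrow\ \Theta\{z:|\ell_z(x)|\le4r\}>rH_r/4. \tag{3.9}$$

To do this, draw $C\lceil s\rceil\log(1/h)$ uniform points of $\Lambda$ and round them to precision $h^C$. Let $x\in E_r$ if the proportion of these points with $|\ell_z(x)|\le3r$ exceeds $rH_r/(2\vartheta|\Lambda|)$. This threshold is at least $1/(2s)$, because $rH_r\ge h$. The possible rounded slabs cut $2\mathbf B$ into at most $h^{-C'}$ pieces. So Chernoff's inequality and a union bound give (3.9) with positive probability.

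Two slabs of width $O(r)$ whose parameters are at distance $b$, up to sign, meet in $2\mathbf B$ in measure $O(r^2/(r+b))$. By admissibility, the integral of $\Theta\{z:|\ell_z(x)|\le4r\}$ over the part of any slab of width $r$ in $2\mathbf B$ is therefore $\lessapprox r^2$. By (3.9), $E_r$ meets that slab in measure $\lessapprox r/H_r$. So Lemma 2 applies to every $E_r$. Let $\mathcal K$ be the sum of the resulting kernels.

*A formula of small variance.* By (3.2) and (3.3),
$$\Phi(z)=\int\mathcal K(z,z')\Phi(z')\,dz'+\sum_{r_0\le r<h}\int_{2\mathbf B\setminus E_r}r^k\psi(\ell_z/r)\,\mu_r\,dx+O(r_0^k).$$
Draw $z'$ with density $q$. Draw $(r,x)$ with density $|\mu_r(x)|/N$, where $N=\sum_{r_0\le r<h}\|\mu_r\|_1\lessapprox1$. Put
$$Y_1(z)=\frac{\mathcal K(z,z')\Phi(z')}{Xq(z')},\qquad Y_2(z)=\frac NX\operatorname{sign}\mu_r(x)\,1_{x\notin E_r}\,r^k\psi(\ell_z(x)/r).$$
Then $\mathbb E(Y_1+Y_2)$ equals $\Phi/X$, up to an error much smaller than $a$. Also $\mathbb E(Y_1+Y_2)^2\le2v$, where
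$$v(z)=\int\mathcal K(z,z')^2w^*(z')\,dz'+\mathbb E\,Y_2(z)^2.$$

Lemma 2, (3.5) and (3.9) give
$$\int\Theta v\lessapprox h^{-d}+X^{-2}\max_{r<h}r^{2k+1}H_r\le2h^{-d}. \tag{3.10}$$
The last inequality is the only place where $d\le2k+1$ is used.

Hence $v\le Lv_0$ on half of $\Lambda$, for some $1\le L\lessapprox1$. At any such point $a^2\lessapprox v_0$, so $1\lessapprox s$ by (3.8).

*Sampling.* Draw also a ball $D$ with probability $p_D$. Then $v(z)$ is the mean of
$$2\int\mathcal K(z,\cdot)^2+2\varrho_D^{-1}\int_D\mathcal K(z,\cdot)^2+4h^{d-1}\mathcal K(z,z')^2+Y_2(z)^2.$$
This variable is nonnegative and $\lessapprox h^{-d-1}$. Take $S$ independent draws. Let $\tilde v$ be the empirical mean of this variable, and let $\tilde u$ be the median of $C\log(1/h)$ block means of $Y_1+Y_2$.

By (3.8) and the inequalities of Chernoff and Chebyshev, there is $S\lessapprox s$ such that at each fixed $z$, with probability at least $1-h^{d+2}$,
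$$|\tilde v-v|\le v/2+Lv_0,\qquad\text{and}\qquad |\tilde u-\Phi/X|\le a/4\ \text{ if }v\le8Lv_0.$$
Some outcome has these properties at all $z_i$ and on at least three quarters of $\Lambda$. Since $\Phi(z_i)=0$, the set
$$A=\{\tilde v\le3Lv_0,\ |\tilde u|>a/2\}$$
contains no $z_i$, and $|A|\ge|\Lambda|/4$.

The argument is unaffected if we discard draws with $u(z')<h^C$ and round the sampled points, their scalar multipliers and the thresholds to precision $h^{C'}$. Indeed, the kernels and profiles have Lipschitz constants polynomial in $1/h$. Thus $A$, including the sets $E_r$ that enter its definition, is described by $\lessapprox s$ numbers.

Lemma 1 now gives $n|\Lambda|\lessapprox h^{-d}|\Lambda|$, which is false for large $C_0$. This proves (3.6) and Theorem 1. ∎

### 3.2. Proof of Theorem 3(i)

The grid layer has $O(h^{-d-1/(2k+2)})$ neurons. We show that $e(V)\lessapprox h$ on the event of Lemma 1 for the points $(i,\tau_i)$.

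Fix $|s|\le1/h$. By Poisson's formula, $\sum_{l\in\mathbf Z}\hat\Phi(\theta_i,s+2\pi l/\delta)e^{2\pi\mathrm il\tau/\delta}$ vanishes at $\tau=0$ and at $\tau=\tau_i$. Hence
$$Y(i,\tau)=\delta^{-k-1}\sum_{l\ne0}\hat\Phi(\theta_i,s+2\pi l/\delta)\,(e^{2\pi\mathrm il\tau/\delta}-1)$$
satisfies $Y(i,\tau_i)=0$ and $\hat\Phi(\theta_i,s)=\delta^{k+1}\mathbb E_\tau Y(i,\tau)$. By (2.1), $Y$ is the $\mu$-integral of a bounded kernel. This kernel is Hölder continuous in $x$ and $s$, with constant $h^{-C}$.

Let $a\ge h^d$ be dyadic, with $a\le\sup|Y|$. Replace $\mu$ by a signed empirical measure with $\lessapprox a^{-2}$ rounded atoms, and round $s$. By Hoeffding's inequality, the resulting $\tilde Y$ can be chosen within $a/4$ of $Y$ at all $(i,\tau_i)$ and on half of $\{|Y|>a\}$. Lemma 1 for the set $\{|\tilde Y|>a/2\}$ gives
$$\sum_i\mathbb P_\tau(|Y(i,\tau)|>a)\lessapprox a^{-2}.$$
Summing over $a$ gives $\sum_i\mathbb E_\tau|Y|^2\lessapprox1$. Therefore $\sum_i|\hat\mu(s\theta_i)|^2\lessapprox(\delta|s|)^{2k+2}$.

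The Taylor polynomial of $\hat\mu(s\theta)$ of degree $10/h$ has error at most $|s|e^{-1/h}$. We may take $m\ge ch^{1-d}$, so the cubature formula gives
$$\int_{|\xi|\le1/h}\frac{|\hat\mu(\xi)|^2}{|\xi|^2}\,d\xi\lessapprox h^{d-1}\delta^{2k+2}h^{-2k-d}=h^2.$$
Extend a $1$-Lipschitz $f$ with $f(0)=0$ to a compactly supported Lipschitz function. It is within $Ch$ of a function with spectrum in $\{|\xi|\le1/h\}$ whose gradient has $L^2$ norm at most $C$. The Cauchy–Schwarz inequality gives $|\int f\,d\mu|\lessapprox h$. ∎

## 4. Lower estimates

We construct an oscillating function that annihilates $V$ and whose high frequencies are concentrated on a small set.

### 4.1. Two lemmas

The first lemma replaces any assumption on the outer weights.

**Lemma 3.** *There is $C=C(d,k)$ with the following property. Let $g=P+\sum_{i\le n}c_i\sigma_k(\ell_i)$, with $\deg P\le k$, satisfy $|g|\le1$ on $C\mathbf B$. Then some $\tilde g$ of the same form, with the same $\ell_i$, equals $g$ on $\mathbf B$ and satisfies*
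$$|\tilde g(x)|\le(2n)^C(1+|x|)^k\qquad\text{on }\mathbf R^d.$$

*Proof.* Identify affine functions with their coefficient vectors, and merge proportional $\ell_i$. Perturb at random the vertices of a simplex containing $2\mathbf B$. By the small-ball estimate for polynomials of degree two, we can arrange, with $\eta=(2n)^{-C}$, that all vertices $a\ne b$ satisfy
$$|\ell_i(a)|\ge\eta\|\ell_i\|,\qquad|\ell_i(a)\ell_j(b)-\ell_i(b)\ell_j(a)|\ge\eta\|\ell_i\wedge\ell_j\|.$$

Consider an edge $[a,b]$ and those $\ell_1,\dots,\ell_m$ that change sign on it. Normalize them by $\ell_i(b)-\ell_i(a)=1$; a change of sign only alters $P$. Order them so that $s_i=-\ell_i(a)$ increases. Contracting $\ell_i\wedge\ell_j$ with $b-a$ gives
$$\|\ell_i-\ell_j\|\le\eta^{-C}|s_i-s_j|.$$
So in an $\eta^{C'}$-neighbourhood of the edge these hyperplanes keep their order, and no other hyperplane enters it. There $g$ equals successive polynomials $P_0,\dots,P_m$, each bounded by $1$ on its own piece. Rescaling these pieces gives
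$$|P_i(x)|\le\eta^{-C}\Big(1+|x|+\frac{|\ell_i(x)|}{s_{i+1}-s_i}\Big)^k\quad(0<i<m),\qquad |P_0|,|P_m|\le\eta^{-C}(1+|x|)^k.$$

With $H_i=1_{\{\ell_i>0\}}$, summation by parts gives
$$g_1:=P_0+\sum_{i\le m}c_i\sigma_k(\ell_i)=P_0(1-H_1)+\sum_{0<i<m}P_i(H_i-H_{i+1})+P_mH_m.$$
Where $H_i\ne H_{i+1}$, we have $|\ell_i|\le|\ell_i-\ell_{i+1}|\le\eta^{-C}(s_{i+1}-s_i)(1+|x|)$. Hence $|g_1|\le(2n)^C(1+|x|)^k$ everywhere.

Subtract $g_1$ and repeat with the next edge. After the last edge, the remainder is a polynomial on the simplex, bounded there by $(2n)^C$. Let $\tilde g$ be this polynomial plus the subtracted functions. ∎

From now on we use new coordinates and sup norms on them. Fix $1\le j<d$. Write $x=(x_1,x')$ with $x'=(y,y')$, and $z=(t,u)$ with $u=(\alpha,\beta)$, where $y,\alpha\in\mathbf R^j$. Put
$$\ell_z(x)=x_1+u\cdot x'-t.$$

Let $M$ be large and $\varepsilon>0$ small. A function is *negligible* if its $L^1$ norm with weight $(1+|x|)^k$ is $O(M^{-N_0})$. Here $N_0$ can be made as large as needed by choosing the integer $A$ below large. Multiplicative constants may depend on $A$ and $\varepsilon$, but the constant in $M^{C\varepsilon}$ does not.

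**Lemma 4.** *Let $l\le1$, $T\ge1/l$ and $J\ge l$ lie between $M^{-C}$ and $M^C$. Let $F$ be smooth and supported in*
$$|t-t_0|\le Cl,\qquad|\alpha-\alpha_0|\le CJ,\qquad|\beta-\beta_0|\le Cl,$$
*where $|t_0|,|u_0|\le CM$. Suppose that $\int t^iF\,dt=0$ for $i<A$, and that*
$$|\partial_t^a\partial_\alpha^b\partial_\beta^cF|\le C_{abc}T^aJ^{-|b|}l^{-|c|}.$$
*Then there is a function $\mu_F$, linear in $F$, such that $\int\sigma_k(\ell_z)\mu_F=F(z)$ for all $z$. It annihilates the polynomials of degree at most $k$ and the functions $\sigma_k(\ell)$ independent of $x_1$. Up to a negligible function, it is supported in*
$$|x_1+u_0\cdot x'-t_0|\le M^{3\varepsilon}l,\qquad|y|\le M^{2\varepsilon}l/J,\qquad|y'|\le M^{2\varepsilon},$$
*and satisfies $|\mu_F|\le T^{k+1}W(x')$, where $W$ depends only on $l,J,M$ and $\int W\le C\log M$.*

*Proof.* By a shear and a translation, take $t_0=0$ and $u_0=0$. Define
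$$\hat\mu_F(s,su)=(-is)^{k+1}\hat F(s,u)/k!,$$
where $\hat F$ is the Fourier transform in $t$. Split smoothly into dyadic pieces $|s|\sim\xi$. Each piece is a Schwartz function of the form
$$\mu^\xi(x)=\xi^{d+k}\int(\eta_\xi*_tF)(x_1+u\cdot x',u)\,du,$$
where $\eta_\xi=\xi\eta(\xi\,\cdot)$ and $\hat\eta$ is supported in an annulus. The stated identities hold for each piece, with the corresponding piece of $F$, by the Fourier slice theorem.

Integration by parts in $u$, the vanishing moments and the smoothness in $t$ give, for every $N$,
$$|\mu^\xi|\le C_N\,\xi^{k+1}\min\{1,(l\xi)^A,(T/\xi)^A\}\;\frac{(J\xi)^j(l\xi)^{d-1-j}}{(1+J\xi|y|+l\xi|y'|)^N}\Big(1+\frac{|x_1|}{l+1/\xi}\Big)^{-N}.$$
The pieces with $\xi\notin[M^{-\varepsilon}/l,\,M^\varepsilon T]$ have a negligible sum. The others are negligible outside the stated region. Summing their bounds proves the lemma. ∎

### 4.2. A criterion

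Nearby neurons can imitate derivatives with respect to $z$, so we must match Taylor polynomials. For this we use a family of slabs that overlap heavily near each of several *foci* $y=p$.

**Proposition 1.** *Fix $m\ge k$ and $\kappa>0$. Let $M$ run through the values of a fixed power of the integers. Let $\rho\in[1/M,1]$ and $G$ be fixed powers of $M$. Suppose that there are sets $\mathcal S$ of $M$ points $(t,\alpha)\in[0,CM]^{1+j}$ such that:*

*(a) every ball of radius $r\ge1$ contains at most $Cr$ points of $\mathcal S$;*

*(b) for $p\in\{0,\dots,m\}^j$, $L\ge1$ and $|y-p|\le L\rho$, the set $\{t-\alpha\cdot y:(t,\alpha)\in\mathcal S\}$ is covered by $CLM/G$ unit intervals.*

*Put $K=M^\kappa$, $\lambda=(\rho^jK^{-2})^{1/d}$, $J=\lambda/\rho$ and $R=J^{-j/(d-j)}$. Suppose that*
$$J^{-1},\qquad K^{2k+2}\lambda^{-2k-1}G^{-1},\qquad R^{m+1}K^{k+1}\lambda^{-k} \tag{4.1}$$
*are negative powers of $M$. Then (3.1) holds with any $\kappa'\in(0,\kappa)$ in place of $\kappa$.*

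*Proof.* Fix $\kappa'<\kappa''<\kappa$ and let $n\le M^{d+\kappa''}$. It suffices to prove $e(V)\ge cM^{-1-C\varepsilon}$ for all small $\varepsilon$.

Identify the cube affinely with the box $\{|x_1|\le M^{1+4\varepsilon},\ |x'|\le M^{4\varepsilon}\}$. Let $\mathcal Z$ be the set of $z$ such that $\ell_z$ is proportional to a member of the layer. Regard $\mathcal S$ as a subset of $\{\beta=0\}$. Put $\delta=K^{-2/(d-j)}$, so that $\lambda=\delta R$ and $J^j\lambda^{d-j}=K^{-2}$. For a focus $p\in\{0,\dots,m\}^j$, put
$$\pi_p(z)=(t-\alpha\cdot p,\ \beta).$$

**Step 1. Random position.** Translate $\mathcal Z$ by a uniform vector in $[-M,M]^d$. Then apply the shear $(t,\beta)\mapsto(t,\beta)-\Gamma\alpha$, where $\Gamma$ has independent uniform entries in $[-1,1]$. These maps correspond to affine changes of $x$ of bounded distortion in the variables $(x_1/M,x')$.

Call $a=(t_a,\alpha_a,0)\in\mathcal S$ *good* if at most $K$ points $z\in\mathcal Z$ satisfy $|z-a|\le3$, and if each of them satisfies
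$$|\pi_p(z-z')|>\min\{\delta|z-z'|,\lambda\} \tag{4.2}$$
for all foci $p$ and all other $z'\in\mathcal Z$ with $|\alpha'-\alpha_a|\le6J$.

Given $\Gamma$, the preimage $a^*$ of $a$ has density at most $M^{-d}$ on a fixed cube of side $CM$. Put $K_0=M^{\kappa''+\varepsilon}$. For all $a^*$ outside a set of measure $o(M^d)$, the original set $\mathcal Z$ has at most $K_0D^d$ points within distance $D$ of $a^*$, for every dyadic $D\in[1,CM]$.

Fix such an $a^*$. A pair at distance $D$ has projections within $\eta$ of each other with $\Gamma$-probability $O((\eta/D)^{d-j})$. So (4.2) fails with probability at most
$$CK_0^2\big(\delta^{d-j}+J^j\lambda^{d-j}\big)=2CK_0^2/K^2=o(1).$$
Fix a position in which at least $M/2$ points of $\mathcal S$ are good, and discard the others.

**Step 2. Interpolation.** Fix a nonzero $F\in C_c^\infty((-1,1)^d)$ with $A$ vanishing moments in $t$. For good $a$, put $F_a=F(\cdot-a)$. We match $F_a$ on $\mathcal Z$ by functions supported in thin boxes.

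Take a grid of cubes of side $R$, and let $r(z)$ be the distance from $z$ to the boundary of its cube. Apply the one-dimensional Hardy–Littlewood maximal inequality to each coordinate modulo $R$. It gives a translate of the grid such that
$$\#\{z\in\mathcal Z:|z-a|\le3,\ r(z)\le r\}\le CKr/R\qquad\text{for all }r>0. \tag{4.3}$$
In particular, $r(z)\ge cR/K$ at these points.

Let $\mathcal Z_a$ consist of the points of $\mathcal Z$ in grid cubes that meet $\operatorname{supp}F_a$. On each such cube $Q$, let $P_Q$ be the Taylor polynomial of $F_a$ of degree $m$ at its center. Lagrange interpolation in $p$, applied to the powers of $t-\alpha\cdot p$, gives
$$P_Q=\sum_pP_{Q,p}\circ\pi_p,$$
where the polynomials $P_{Q,p}$ have bounded coefficients in coordinates centered at $\pi_p(a)$.

Fix $p$. For dyadic $r$, put $l=\delta r/4$. Among the projections of the points of $\mathcal Z_a$ with $r\le r(z)<2r$, choose a maximal $l/2$-separated subset. List all chosen points $z_q$ in order of decreasing scale $l_q$.

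Let $\eta_q$ be a standard bump equal to $1$ within $l_q/2$ of $\pi_p(z_q)$ and supported within $l_q$ of it. Put
$$\chi_q=\eta_q\prod_{q'<q}(1-\eta_{q'}).$$
The bumps of each scale have bounded overlap, so $|\partial^b\chi_q|\le C_bl_q^{-|b|}$. Also $\sum_q\chi_q=1$ on $\pi_p(\mathcal Z_a)$.

Consider the box
$$N_q=\{z:|\pi_p(z-z_q)|\le l_q,\ |\alpha-\alpha_a|\le6J\}.$$
By (4.2), every point of $\mathcal Z\cap N_q$ is within $r(z_q)/4$ of $z_q$. It therefore lies in the same cube $Q(q)$ and belongs to $\mathcal Z_a$. Put $T_q=\#(\mathcal Z\cap N_q)/l_q$. By (4.3) and bounded overlap,
$$\sum_qT_q\le C(K/\lambda)\log M. \tag{4.4}$$

Let $F_q^0$ be $(\chi_qP_{Q(q),p})\circ\pi_p$, multiplied by a smooth cutoff in $\alpha$ at scale $J$. The cutoff equals $1$ for $|\alpha-\alpha_a|\le3J$ and vanishes for $|\alpha-\alpha_a|\ge6J$. Then $\sum_qF_q^0$ equals $P_{Q,p}\circ\pi_p$ on $\mathcal Z_a\cap Q$, and it vanishes on the rest of $\mathcal Z$.

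We next correct the moments. Put $\tau=t-\alpha\cdot p$. Choose a smooth $0\le w_q(\tau)\le1$ such that:

- it is supported in the $\tau$-range of $N_q$ and equals $1$ on half of that range;
- it vanishes at the $\tau$-values of the points of $\mathcal Z\cap N_q$;
- its derivatives satisfy $|w_q^{(i)}|\le C_iT_q^i$.

After rescaling the range to unit length, the Gram matrix of the first $A$ monomials with weight $w_q$ is uniformly positive definite. So we can subtract from $F_q^0$ the product of $w_q$ and a polynomial in $\tau$, with coefficients depending on $u$, to remove the first $A$ moments. The result $F_q$ has the same values on $\mathcal Z$. In the variables $(\tau,u)$ it satisfies Lemma 4 with parameters $l_q,T_q,J$.

Finally, repeat the construction with the identity in place of $\pi_p$, cubes of radius $l_q$ in place of $N_q$, and $F_a-P_Q$ in place of the polynomial. These *remainder terms* satisfy (4.4), and they satisfy Lemma 4 with $J=l_q$ and an extra factor $R^{m+1}$.

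The sum of all the $F_q$, over all foci and including the remainder terms, equals $F_a$ on $\mathcal Z$. Put $\nu_a=\mu_{F_a}$, and let $\nu'_a$ be the sum of the corresponding $\mu_{F_q}$. Since $\sigma_k(-\ell)=(-1)^k(\ell^k-\sigma_k(\ell))$, the function $\nu_a-\nu_a'$ annihilates $V$ and all polynomials of degree at most $k$.

**Step 3. The corrections are small.** Take independent random signs $\epsilon_a$, and put $\nu=\sum\epsilon_a\nu_a$ and $\nu'=\sum\epsilon_a\nu_a'$.

By Lemma 4 and (4.4), the remainder terms contribute at most $M^{1+C\varepsilon}R^{m+1}K^{k+1}\lambda^{-k}$ to $\|\nu'\|_1$.

For a focus $p$, we have $\ell_z=x_1+\alpha\cdot(y-p)+\beta\cdot y'-\tau$. So, up to negligible functions, the part of $\nu_a'$ belonging to $p$ is supported where
$$|y-p|\le M^{2\varepsilon}\rho,\qquad|x_1+\alpha_a\cdot y-t_a|\le CM^{3\varepsilon}.$$
For fixed $x'$, its norm in $L^2(dx_1)$ is at most
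$$M^{C\varepsilon}(K/\lambda)^{k+1}\lambda^{1/2}\,W_p(x').$$
Here $W_p$ is a sum over the dyadic scales. It is independent of $a$ and has $\int W_p\le C\log^2M$.

By (b), for fixed $x'$ the union of these supports has length at most $M^{1+C\varepsilon}/G$. Orthogonality of the signs and the Cauchy–Schwarz inequality in $x_1$ bound the expected $L^1$ contribution of this focus by
$$M^{1+C\varepsilon}G^{-1/2}K^{k+1}\lambda^{-k-1/2}.$$
By (4.1), $\mathbb E\|\nu'\|_1\le M^{1-c}$ for small $\varepsilon$.

**Step 4. The main part is large.** We have $\nu_a(x)=\mu_F(x_1+\alpha_a\cdot y-t_a,\,x')$, and $|\mu_F|\ge c$ on some fixed ball. The sheared copies $B_a$ of this ball satisfy $|B_a\cap B_b|\le C/(1+|a-b|)$. By (a) and the Cauchy–Schwarz inequality, $|\bigcup B_a|\ge cM/\log M$. Khintchine's inequality gives $\mathbb E\|\nu\|_1\ge cM/\log M$.

We can therefore fix signs with
$$\|\nu\|_1-2\|\nu'\|_1\ge cM/\log M.$$
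Then $\mu=\nu-\nu'$ has $\|\mu\|_1\le CM$. It is negligible outside the ball on which Lemma 3 reproduces a network that is bounded on the cube.

Let $\varphi$ be an even mollifier of radius $b=M^{-1-\varepsilon}$ in the variables $(x_1/M,x')$. In these variables the gradient of each $\nu_a$ has integral $O(M)$ with respect to $dx$. Hence $\|\varphi*\nu-\nu\|_1\le CM^{1-\varepsilon}$. The function $f=b\,\varphi*\operatorname{sign}\nu$ has Lipschitz constant at most $CM^{4\varepsilon}$ on the original cube, and
$$\int f\mu\ge cM^{-\varepsilon}/\log M.$$

Let $g\in V$ satisfy $\|f-g\|=E\le1$. Lemma 3 gives a function $\tilde g$ of polynomial growth with $\int\tilde g\mu=0$. Thus
$$\int f\mu=\int(f-\tilde g)\mu\le CME+O(M^{-1}).$$
So $E\ge cM^{-1-C\varepsilon}$, and the proposition follows. ∎

### 4.3. Proof of Theorem 2

Take $j=1$, $m=k$, $M=B^{k+1}$, $\rho=1/B$ and $G=B$, where $B$ is a large integer. Use the tree
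$$\mathcal S=\Big\{\sum_{i=0}^ka_iB^i\,(i,1):\ a_i\in\{0,\dots,B-1\}\Big\}.$$
The $\alpha$-coordinates are distinct integers, so (a) holds.

We have $t-\alpha y=\sum_ia_iB^i(i-y)$. If $|y-p|\le L/B$, the terms with $i\le p$ total $O(LB^p)$, and the other digits take $B^{k-p}$ values. So (b) holds.

At $\kappa=0$ we have $\lambda=R=B^{-1/d}$, and the three quantities (4.1) are
$$B^{1/d-1},\qquad B^{(2k+1)/d-1},\qquad B^{-1/d}.$$
For $d\ge2k+2$ all three exponents are negative. They remain negative for small $\kappa>0$, and Proposition 1 applies. ∎

For example, when $k=1$ and $d=4$, every $0<\kappa<1/44$ is allowed.

### 4.4. Proof of Theorem 3(ii)

Take $M=B^{j+1}$, $\rho=1/M$, $G=B^j$ and the lattice
$$\mathcal S=B^j\{0,\dots,B-1\}^{1+j}.$$
A ball of radius $rB^j$ with $1\le r\le B$ contains $O(r^{j+1})=O(rB^j)$ points, which gives (a). For integer $p$, the numbers $t-\alpha\cdot p$ take $O(B)$ values, which gives (b).

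Here $\lambda=M^{-(j+2\kappa)/d}$. The second quantity in (4.1) is a negative power of $M$ exactly when
$$(2k+2)\kappa+(2k+1)\frac{j+2\kappa}d<\frac j{j+1},$$
which is the stated bound on $\kappa$. This inequality forces $j+2\kappa<d$, so $J^{-1}$ and $R$ are negative powers of $M$. The third quantity is then a negative power for large $m$, and Proposition 1 applies.

The choice $j=\lfloor\sqrt d\rfloor$ gives the asymptotic formula. ∎

## 5. Conclusion

For the activation $t_+^k$ with $k\ge1$, a hidden layer chosen independently of the target attains the Jackson exponent $1/d$ in the uniform norm exactly when $d\le2k+1$. In that range a random layer suffices. Above it, every fixed layer behaves as if the dimension were larger by a positive amount. For the best layers this amount is at most $1/(2k+2)$, and it tends to $1/(2k+2)$ as $d\to\infty$.

The upper estimates hold for all sigmoidal functions of order $k$, with outer weights given by best approximation. The lower estimates are proved for $t_+^k$ only. I have not determined the exact exponent for a given $d\ge2k+2$, or the best logarithmic factor in Theorem 1.
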